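\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}

\numberwithin{equation}{section}

\newcommand{\BM}{\mathrm{BM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Discretized spheres]
{The size of discretized spheres with Gaussian concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, to leading order in the exponent, how many points a discretization of $S^n$ of mesh $\epsilon$ needs in order to have concentration function at most $2e^{-Kr^2/2}$, as $n\to\infty$ and $\epsilon\to0$ with $\limsup K/n<1$. For $\epsilon\ge n^{-1/2}$, the answer is the same for an $O(\epsilon)$-approximated Brunn--Minkowski inequality of curvature $K$. For a mesh $n^{-o(1)}$ tending to zero, the least size at which Watanabe's concentration estimate can hold is $n^{(1/\pi^2+o(1))n}$.
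\end{abstract}

\maketitle

\section{Introduction}

\noindent
Throughout, $(X,d,\mu)$ is a compact metric space with a fully supported Borel probability measure. We write $A_r$ for the open $r$-neighborhood of a Borel set $A$, and
$$\alpha_X(r)=\sup\{1-\mu(A_r)\mid \mu(A)\ge 1/2\}$$
for the \textit{concentration function}. The unit sphere $S^n$, with geodesic distance $d$ and uniform probability measure $\sigma$, satisfies L\'evy's estimate $\alpha_{S^n}(r)\le e^{-(n-1)r^2/2}$.

Partition $S^n$ into finitely many Borel cells of positive measure, and suppose that each cell has a marked point at distance less than $\epsilon$ from all of its other points. Give each marked point the measure of its cell. The resulting finite space, with the distance $d$, is an $\epsilon$-\textit{discretization} of $S^n$, and $\epsilon$ is its \textit{mesh}. By comparing volumes, one finds such spaces with $(O(1)/\epsilon)^{n+1}$ points.

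Watanabe \cite[Theorem 1.1]{W} showed that the approximated Brunn--Minkowski inequality $\epsilon'$-$\BM(n-1,n)$, recalled in Section 2, gives
\begin{equation}\label{wat}
\alpha_X(r)\le 2e^{-(n-1)r^2/\pi^2}\qquad(r>0),
\end{equation}
whatever $\epsilon'\ge0$ is. His application to discrete spaces \cite[Corollary 1.2]{W} asserts \eqref{wat} for all discretizations of $\mathrm{CD}(n-1,n)$ spaces. That corollary is incorrect as stated: two antipodal points of mass $1/2$ form a coarse discretization of $S^n$. Its proof quotes a theorem of Bonnefont \cite[Theorem 3.1]{B} which concerns curvature zero.

We ask how many points are needed before some discretization of $S^n$ satisfies the conclusion, or the hypothesis, of Watanabe's theorem. With $\log_+=\max\{\log,0\}$, put
$$\Lambda=\Lambda(n,\epsilon,K)=n\log(1/\epsilon)+K\log_+(\epsilon\sqrt n).$$
The first term is the cost of covering the sphere. The second turns out to be the additional cost of concentration.

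\begin{thm}\label{main}
For each $\eta\in(0,1/2)$ there are $\epsilon_0>0$ and $n_0$ such that the following hold for $n\ge n_0$, $0<\epsilon\le\epsilon_0$, and $0<K\le n-1$.
\begin{enumerate}
\item Every $\epsilon$-discretization $X$ of $S^n$ with $\alpha_X(r)\le2e^{-Kr^2/2}$ for all $r>0$ has at least $e^{(1-\eta)\Lambda}$ points.
\item If $K\le(1-\eta)(n-1)$, then some $\epsilon$-discretization $X$ of $S^n$ with at most $e^{(1+\eta)\Lambda}$ points has $\alpha_X(r)\le e^{-Kr^2/2}$ for all $r>0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{mainBM}
For each $\eta\in(0,1/2)$ there are $\epsilon_0>0$, $n_0$, and $C$ such that the following hold for $n\ge n_0$, $0<\epsilon\le\epsilon_0$, and $0<K\le n-1$.
\begin{enumerate}
\item Every $\epsilon$-discretization of $S^n$ satisfying $\epsilon'$-$\BM(K,n)$ for some $\epsilon'\ge0$ has at least $e^{(1-\eta)\Lambda}$ points.
\item If $K\le(1-\eta)(n-1)$ and $\epsilon\ge n^{-1/2}$, then some $\epsilon$-discretization of $S^n$ with at most $e^{(1+\eta)\Lambda}$ points satisfies $C\epsilon$-$\BM(K,n)$.
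\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Let $n\to\infty$.
\begin{enumerate}
\item If $\epsilon\to0$ and $\epsilon=n^{-o(1)}$, then the smallest $\epsilon$-discretization of $S^n$ satisfying \eqref{wat} has $n^{(1/\pi^2+o(1))n}$ points.
\item If $\epsilon\to0$, then an $\epsilon$-discretization of $S^n$ satisfying $\epsilon'$-$\BM(n-1,n)$ for some $\epsilon'$ has at least $n^{(1/2-o(1))n}$ points.
\item Fix a sufficiently small $\epsilon$. The supremum of those $K$ for which some $\epsilon$-discretization of $S^n$ with at most $\epsilon^{-2n}$ points has $\alpha_X(r)\le2e^{-Kr^2/2}$ for all $r>0$ is of order $n/\log n$.
\end{enumerate}
\end{cor}

We do not prove a matching upper bound at the endpoint $K=n-1$.

The closest earlier result is due to Spalding-Jamieson \cite{SJ}: every $N$-point Euclidean set has a $1$-Lipschitz map to the line with average distortion $O(\sqrt{\log N/\log\log N})$. This matches an example of Matou\v sek and Rabinovich \cite{MR}; see \cite{CNR} for related bounds on observable diameters. For equal weights it gives $\log N\gtrsim K\log K$, so the order $n\log n$ of the exponents in Corollary~\ref{cor} should be credited to \cite{SJ}. Our theorems add the leading constant, the dependence on the mesh, the statements on $\BM(K,n)$, and the construction. The construction must be $\epsilon$-close to $\sigma$ while using far fewer points than the $n^{(1/2+o(1))n}$ of a net at the concentration scale $n^{-1/2}$.

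\section{Approximated Brunn--Minkowski inequality}

\noindent
For $t\in(0,1)$, let $I_t^\epsilon(A_0,A_1)$ consist of all $x\in X$ such that
$$|d(x_0,x)-td(x_0,x_1)|\le\epsilon,\qquad |d(x,x_1)-(1-t)d(x_0,x_1)|\le\epsilon$$
for some $x_0\in A_0$ and $x_1\in A_1$. Put
$$\tau_t(\rho)=t\Big(\frac{\sin t\rho}{t\sin\rho}\Big)^{(n-1)/n}\quad(0<\rho<\pi),$$
with $\tau_t(0)=t$ and $\tau_t(\rho)=+\infty$ for $\rho\ge\pi$. Once $A_0,A_1,t$ are fixed, we abbreviate
$$a_i=\mu(A_i),\qquad R(\rho)=\big(\tau_{1-t}(\rho)a_0^{1/n}+\tau_t(\rho)a_1^{1/n}\big)^n.$$

\begin{defn}\upshape
The space $X$ satisfies $\epsilon$-$\BM(K,n)$ if
$$\mu(I_t^\epsilon(A_0,A_1))\ge R\Big(d(A_0,A_1)\sqrt{K/(n-1)}\Big)$$
for all $t\in(0,1)$ and all Borel sets $A_0,A_1$ of positive measure.
\end{defn}

For finite $X$ and $K=n-1$, this is \cite[Definition 2.1]{W}. We use two facts about the sphere. First, $S^n$ satisfies $0$-$\BM(n-1,n)$; see \cite{CMS} and \cite[Proposition 2.1]{S}. Second, if $\Phi$ is the standard normal distribution function, then
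\begin{equation}\label{iso}
\sigma(E_r)\ge\Phi\big(\Phi^{-1}(\sigma(E))+r\sqrt{n-1}\big)
\end{equation}
for every Borel set $E\subset S^n$ and $r>0$ \cite{BL}.

The product formula for the sine gives
$$\log\frac{\sin t\rho}{t\sin\rho}=\sum_{j\ge1}c_j(1-t^{2j})\rho^{2j},\qquad c_j>0,\quad c_1=\frac16.$$
Hence $\log R(\rho)$ is an increasing convex function of $\rho^2$. Since $1-t^{2j}\le j(1-t^2)$ and $\sum jc_j=(1-\cot1)/2<1/3$, we also have
\begin{equation}\label{series}
\frac{(1-t^2)\rho^2}{6}\le\log\frac{\sin t\rho}{t\sin\rho}\le\frac{(1-t^2)\rho^2(1+\rho^2)}{6},
\end{equation}
where the left inequality holds for $\rho<\pi$ and the right one for $\rho\le1$.

Finally, if $\ell$ is a median of $d(\cdot,B)$, then
\begin{equation}\label{median}
\mu(B)\le\alpha_X(\ell),\qquad \mu\{d(\cdot,B)\ge\ell+r\}\le\alpha_X(r),
\end{equation}
with the convention $\alpha_X(0)=1$. To see this, enlarge the sets $\{d(\cdot,B)\ge\ell\}$ and $\{d(\cdot,B)\le\ell\}$.

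The first lemma is Watanabe's argument with a general $t$ in place of $1/2$.

\begin{lem}\label{BMtoC}
If $X$ is finite and satisfies $\epsilon$-$\BM(K,n)$, then $\alpha_X(r)\le2^{1/t}e^{-(1-t)Kr^2/2}$ for all $t\in(0,1)$ and $r>0$.
\end{lem}

\begin{proof}
Let $a_0\ge1/2$ and suppose that $A_1=X\setminus(A_0)_r$ is nonempty. The weighted arithmetic-geometric mean inequality, \eqref{series}, and the identity
\begin{equation}\label{three}
(1-t)(1-(1-t)^2)+t(1-t^2)=3t(1-t)
\end{equation}
give $1\ge a_0^{1-t}a_1^te^{t(1-t)Kr^2/2}$. Solve for $a_1$.
\end{proof}

For discretized spheres there is a converse.

\begin{lem}\label{CtoBM}
Let $0<\theta\le1/2$, $n^{-1/2}\le\epsilon\le\theta^2/4$, and $0<K\le n-1$. If an $\epsilon$-discretization $X$ of $S^n$ has $\alpha_X(r)\le e^{-Kr^2/2}$ for all $r>0$, then it satisfies $(10\epsilon/\theta)$-$\BM((1-\theta)^2K,n)$.
\end{lem}

\begin{proof}
Fix $A_0,A_1,t$, and put $r=d(A_0,A_1)$ and $\rho=(1-\theta)r\sqrt{K/(n-1)}$. Let $\tilde A_i$ be the closure of the union of the cells of $A_i$, and let $E=I_t^0(\tilde A_0,\tilde A_1)\subset S^n$. Then $\sigma(E)\ge R((r-2\epsilon)_+)$. Put $b=8\epsilon/\theta$. As in \cite{B}, the triangle inequality shows that the marked point of any cell meeting $E_b$ lies in $I_t^{b+4\epsilon}(A_0,A_1)$. So it suffices to prove $\sigma(E_b)\ge R(\rho)$.

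If $r\ge2\epsilon/\theta$, then $r-2\epsilon\ge\rho$ and we are done. Assume $r<2\epsilon/\theta$; in particular $r^2\le\theta/4$. We claim that
\begin{equation}\label{claim}
R(\rho_1)\le1,\qquad\mbox{where }\rho_1^2=\rho^2/(1-\theta).
\end{equation}
By \eqref{median}, there is $\ell\in[0,r]$ with $a_0\le e^{-K\ell^2/2}$ and $a_1\le e^{-K(r-\ell)^2/2}$. Thus \eqref{series} gives $R(\rho_1)^{1/n}\le(1-t)e^{z_0}+te^{z_1}$, where
\begin{align*}
z_0&=\frac Kn\Big[\Big(1-\frac\theta2\Big)\frac{(1-(1-t)^2)r^2}{6}-\frac{\ell^2}2\Big],\\
z_1&=\frac Kn\Big[\Big(1-\frac\theta2\Big)\frac{(1-t^2)r^2}{6}-\frac{(r-\ell)^2}2\Big].
\end{align*}
By \eqref{three} and $(1-t)\ell^2+t(r-\ell)^2\ge t(1-t)r^2$, the mean $\bar z=(1-t)z_0+tz_1$ is at most $-\theta t(1-t)Kr^2/(4n)$. Also $|z_0-z_1|\le Kr^2/n\le\theta/4$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\log\big((1-t)e^{z_0}+te^{z_1}\big)\le\bar z+t(1-t)(z_0-z_1)^2\le0,$$
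which proves \eqref{claim}.

Put $v=R(0)\le\sigma(E)$. Convexity in $\rho^2$ and \eqref{claim} give the first of the following bounds, and \eqref{series} gives the second:
$$R(\rho)\le v^\theta\le1-\theta(1-v),\qquad R(\rho)\le ve^{nr^2}.$$
We may assume $v<1$. Let $x=\Phi^{-1}(v)$ and $w=b\sqrt{n-1}/2$. Then $\sigma(E_b)\ge\Phi(x+2w)$ by \eqref{iso}, and
$$w^2/2\ge4n\epsilon^2/\theta^2\ge\max\{nr^2,\log(1/\theta)\}.$$
If $x\le-w$, comparison of Gaussian densities gives $\Phi(x+w)\ge e^{w^2/2}v\ge R(\rho)$. If $x>-w$, the same comparison gives
$$1-\Phi(x+2w)\le e^{-w^2/2}(1-\Phi(x+w))\le\theta(1-v)\le1-R(\rho).$$
In both cases $\sigma(E_b)\ge R(\rho)$.
\end{proof}

\section{Concentration and cardinality}

\noindent
We bound the cardinality from below by the information that a noisy observation carries about a random point. The first step is a transport inequality with an additive defect, of the kind studied in \cite{GRS}. We write $W_2$ for the quadratic Wasserstein distance and $H(\nu|\mu)$ for relative entropy.

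\begin{lem}\label{transport}
Let $M\ge1$ and $0<\lambda<1/2$. If $X$ is finite and $\alpha_X(r)\le Me^{-r^2/2}$ for all $r>0$, then every probability measure $\nu$ on $X$ satisfies
$$\lambda W_2(\nu,\mu)^2\le H(\nu|\mu)+C(\lambda,M).$$
\end{lem}

\begin{proof}
By \eqref{median}, every nonempty $B\subset X$ satisfies
$$\|d(\cdot,B)\|_{L^2(\mu)}\le\sqrt{2\log(M/\mu(B))}+\sqrt{2M}.$$
Suppose that $f(x)-g(y)\le\lambda d(x,y)^2$ for all $x,y$, and that $\int g\,d\mu=0$. If $q>0$ and $B=\{f\ge q\}$ is nonempty, then $g\ge q-\lambda d(\cdot,B)^2$. Integrating gives $q\le\lambda\|d(\cdot,B)\|_{L^2(\mu)}^2$, and hence
$$\mu\{f\ge q\}\le M\exp\Big(-\frac12\big(\sqrt{q/\lambda}-\sqrt{2M}\big)_+^2\Big).$$
Since $1/(2\lambda)>1$, this yields $\log\int e^f\,d\mu\le C(\lambda,M)$. The lemma now follows from $\int f\,d\nu\le H(\nu|\mu)+\log\int e^f\,d\mu$ and Kantorovich duality.
\end{proof}

Let $\xi$ be a random vector in $\R^m$ taking $N$ values, and let $G$ be an independent standard Gaussian vector. Denote mutual information by $\mathrm I$ and differential entropy by $h$. For $s\ge0$, put
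\begin{gather*}
V=\E|\xi-\E\xi|^2,\qquad D(s)=\E\big|\xi-\E[\xi\mid s\xi+G]\big|^2,\\
J(s)=\mathrm I(\xi;s\xi+G)=h(s\xi+G)-h(G).
\end{gather*}
The function $D$ is nonincreasing, $D(0)=V$, and the formula of Guo, Shamai, and Verd\'u \cite{GSV} reads
\begin{equation}\label{immse}
\int_0^suD(u)\,du=J(s)\le\log N.
\end{equation}
Klartag and Ordentlich \cite{KO} bound $D$ from below in terms of the Poincar\'e constant of $\xi$. That constant is infinite for a nonconstant discrete vector. Concentration can replace it on a bounded range of $s$.

\begin{lem}\label{mmse}
For $M\ge1$ and $\theta\in(0,1)$ there is $L=L(M,\theta)\ge1$ with the following property. If the law of $\xi$ has concentration function at most $Me^{-Kr^2/2}$ for the Euclidean distance, then
$$s^2D(s)\ge(1-\theta)KV\qquad\mbox{for}\quad L\sqrt K\le s\le K\sqrt V/L.$$
\end{lem}

\begin{proof}
Replacing $\xi$ by $\sqrt K(\xi-\E\xi)$ and $s$ by $s/\sqrt K$, we assume that $K=1$ and $\E\xi=0$. Let $\mu$ be the law of $\xi$. For a constant $u\ge1$, put
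$$a=u/\sqrt V,\qquad t=s+a,\qquad g=a\xi+G.$$
Conditionally on $g$, couple the law of $\xi$ optimally with $\mu$. This produces a vector $\xi'$ of law $\mu$ which is \textit{independent of} $g$. By Lemma~\ref{transport}, the number $W=(\E|\xi-\xi'|^2)^{1/2}$ satisfies
$$\lambda W^2\le J(a)+C(\lambda,M)\le u^2/2+C(\lambda,M).$$
Choose $\lambda$ close to $1/2$ and then $u$ large, both depending only on $M$ and $\theta$, so that $W\le(1+\theta/4)u$.

We compare $Y=s\xi+g=t\xi+G$ with $Y'=s\xi'+g$. Let $f$ be the density of $Y$, and let $\hat\xi=\E[\xi\mid Y]$. The function $\log f(y)+|y|^2/2$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Moreover,
$$\nabla\log f(Y)=t\hat\xi-Y=t(\hat\xi-\xi)-G.$$
Therefore
\begin{equation}\label{convex}
\log f(Y')-\log f(Y)\ge s\big\langle t(\hat\xi-\xi)-G,\ \xi'-\xi\big\rangle-\frac{s^2}2|\xi'-\xi|^2.
\end{equation}
We take expectations. The law of $Y'$ is that of $s\xi+G$ plus an independent copy of $a\xi$. Hence $\E\log f(Y')\le-h(Y')\le-h(s\xi+G)$, and the left side of \eqref{convex} has mean at most $J(t)-J(s)\le atD(s)$. On the right side, $\E\langle G,\xi\rangle=\E\langle g,\xi'\rangle=0$, so
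$$-\E\langle G,\xi'-\xi\rangle=a\,\E\langle\xi,\xi'\rangle=a(V-W^2/2).$$
The Cauchy--Schwarz inequality and $D(t)\le D(s)$ now give
$$sa(V-W^2/2)\le atD(s)+stW\sqrt{D(s)}+s^2W^2/2.$$
Put $\kappa=s\sqrt{D(s)/V}$; we may assume $\kappa\le1$. Dividing by $saV=su\sqrt V$, we get
$$1\le\frac ts\cdot\frac Wu\,\kappa+\frac{t}{s^3}+\frac{W^2}{2V}+\frac{sW^2}{2u\sqrt V}.$$
When $L\le s\le\sqrt V/L$, we have $V\ge L^4$ and $t/s\le1+u/L^3$. Thus $1\le(1+\theta/4)\kappa+C(u)/L$. For large $L$ this gives $\kappa\ge1-\theta/2$, and so $\kappa^2\ge1-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
We prove the statement with any fixed $M\ge1$ in place of the factor $2$, allowing $\epsilon_0$ to depend on $M$. Put $\theta=\eta/2$ and $L=L(M,\theta)$, and assume $\epsilon_0<\min\{1/6,1/L\}$.

Let $U$ be uniform on $S^n\subset\R^{n+1}$, and let $\xi$ be the marked point of its cell. Then $|\xi-U|\le\epsilon$, so $V=1-|\E\xi|^2\ge1-\epsilon^2$. Euclidean distances do not exceed geodesic ones, so Lemma~\ref{mmse} applies to $\xi$.

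Put $s_0=\sqrt n/\epsilon$ and $Z=\xi+G/s_0$. For large $n$, the event $|Z-U|\le3\epsilon$ has probability at least $\PP(|G|\le2\sqrt n)\ge1-\theta$. Under the product of the laws of $Z$ and $U$, its probability is at most $(6\epsilon)^n$. Indeed, a Euclidean ball of radius $3\epsilon$ meets $S^n$ inside a cap of chordal radius $6\epsilon$, and a cap of angle $\beta\le\pi/2$ has measure at most $\sin^n\beta$. The data processing inequality gives
$$J(s_0)\ge\mathrm I(U;Z)\ge(1-\theta)n\log\frac1{6\epsilon}-\log2.$$
Since $s_0\ge L\sqrt K$, Lemma~\ref{mmse} and \eqref{immse} give
$$\log|X|\ge J(s_0)+(1-\theta)KV\log_+\frac{K\epsilon\sqrt V}{L\sqrt n}.$$
The last logarithm is at least $\log_+(\epsilon\sqrt n)-\log(2Ln/K)$, and $K\log(2Ln/K)\le2Ln$. Hence
$$\log|X|\ge(1-\theta)(1-\epsilon^2)\Lambda-(2L+3)n.$$
As $\Lambda\ge n\log(1/\epsilon_0)$, this is at least $(1-\eta)\Lambda$ for small $\epsilon_0$.
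\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainBM}(1)]
Take $t=\eta/2$ in Lemma~\ref{BMtoC}. Apply the statement just proved with $M=2^{1/t}$, and with $\eta/2$ and $(1-t)K$ in place of $\eta$ and $K$. Finally, use $\Lambda(n,\epsilon,(1-t)K)\ge(1-t)\Lambda(n,\epsilon,K)$.
\end{proof}

\section{Discretization}

\noindent
We record a random fraction $p\approx K/n$ of the coordinates of a point finely, and round the others to a coarse grid. Adding a uniform shift before rounding is the classical device of dithering \cite{Z}. The role of $p$ as the dimension of a mixture of discrete and continuous laws is also known in information theory \cite{WV}.

Fix $p\in(0,1]$ and $\delta>0$. Define a continuous staircase function $\psi$ by
$$\psi(j\delta+v)=j\delta+\min\{v/p,\delta\}\qquad(j\in\Z,\ 0\le v\le\delta).$$
Let $\zeta$ be uniform on $[0,\delta]^m$. For $y\in\R^m$, put $Q(y)=(\psi(y_i+\zeta_i))_{i=1}^m$. Its coordinates are independent. The $i$th one lies in $[y_i,y_i+2\delta]$, and it lies outside $\delta\Z$ with probability $p$.

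Although $\psi$ has slope $1/p$, averaging over $\zeta$ reduces the loss in Lipschitz constants to $1/\sqrt p$. This is why the construction meets the lower bound.

\begin{lem}\label{dither}
Let $F\colon\R^m\to\R$ be $1$-Lipschitz, and put $\bar F(y)=\E F(Q(y))$. Then $\bar F$ is $p^{-1/2}$-Lipschitz, and
$$\PP\big(|F(Q(y))-\bar F(y)|\ge z\big)\le2e^{-pz^2/(2\delta^2)}\qquad(y\in\R^m,\ z>0).$$
\end{lem}

\begin{proof}
By uniform approximation, we may assume that $F$ is smooth. For $y\in\R$, let $\nu_y$ be the law of $\psi(y+\zeta_1)$. It is supported on $I=[\psi(y),\psi(y)+\delta]$, where it dominates $p/\delta$ times Lebesgue measure. Hence every smooth $f$ satisfies
\begin{equation}\label{osc}
\big(\max_If-\min_If\big)^2\le\delta\int_I(f')^2\,dx\le\frac{\delta^2}p\int(f')^2\,d\nu_y.
\end{equation}
Moreover,
$$\frac d{dy}\int f\,d\nu_y=\frac d{dy}\,\frac1\delta\int_y^{y+\delta}f(\psi(v))\,dv=\frac{f(\psi(y)+\delta)-f(\psi(y))}\delta.$$
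Apply these two formulas in the $i$th coordinate, and Jensen's inequality in the others. We get $(\partial_i\bar F(y))^2\le p^{-1}\E[(\partial_iF)(Q(y))^2]$. Summing over $i$ proves the first assertion.

Next let $f>0$ and $c=\max_If$. We have $x^2\log x^2-x^2+1\le2(1-x)^2$ on $(0,1]$: the right side minus the left vanishes at $1$ and has derivative $-4(1-x+x\log x)\le0$. With \eqref{osc}, this gives
$$\mathrm{Ent}_{\nu_y}(f^2)\le\int\Big(f^2\log\frac{f^2}{c^2}-f^2+c^2\Big)d\nu_y\le\frac{2\delta^2}p\int(f')^2\,d\nu_y.$$
This logarithmic Sobolev inequality passes, with the same constant, to the product law of $Q(y)$. Herbst's argument then gives the stated tail bound; see \cite[Section 5.1]{Le} for both steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(2)]
Put $m=n+1$, $\theta=\eta/100$, and
$$k=\frac K{(1-10\theta)^2},\qquad p=\frac k{n-1}\le1,\qquad\delta=\frac\epsilon{10\sqrt m},\qquad T=\Big\lceil\frac{\epsilon\sqrt n}\theta\Big\rceil.$$
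Let $U$ be uniform on $S^n$ and independent of $\zeta$, and write $Q=Q(U)$. Let $\mathcal G$ be the event that at most $(1+\theta)pm$ coordinates of $Q$ lie outside $\delta\Z$. Chernoff's bound gives $\PP(\mathcal G^c)\le e^{-\theta^2k/3}$.

Define $Q^*$ by rounding every coordinate of $Q$ down, to $(\delta/T)\Z$ on $\mathcal G$ and to $\delta\Z$ on $\mathcal G^c$. Then
\begin{equation}\label{round}
|Q^*-U|\le\epsilon/5\ \mbox{ always},\qquad|Q^*-Q|\le\theta/\sqrt k\ \mbox{ on }\mathcal G.
\end{equation}
Put $\xi=Q^*/|Q^*|$, so that $d(\xi,U)\le\epsilon/2$. Let $\mu$ be the law of $\xi$ and $X$ its support.

\smallskip
\textit{Step 1: cardinality.}
Every cube of the grid $\delta\Z^m$ that contains a value of $Q^*$ lies in the ball of radius $2$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so there are at most $(100/\epsilon)^m$ such cubes. Within a half-open cube, a value is determined by the set of coordinates outside $\delta\Z$ and by their offsets. Thus $|X|\le(200/\epsilon)^mT^{(1+\theta)pm}$. We have $\log T\le\log_+(\epsilon\sqrt n)+\log(2/\theta)$, and $(1+\theta)pm\le(1+\eta/2)K$ for large $n$. Hence
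$$\log|X|\le(1+\eta/2)\Lambda+C(\eta)n\le(1+\eta)\Lambda$$
if $n_0$ is large and $\epsilon_0$ is small.

\smallskip
\textit{Step 2: cells.}
For $x\in X$, the function $w_x(y)=\PP(\xi=x\mid U=y)$ vanishes outside the closed ball $B_x$ of radius $\epsilon/2$ about $x$, and $\sum_xw_x=1$ almost everywhere. The union of these balls is closed and has full measure, so it is $S^n$. Let $E$ be an atom of the finite algebra generated by the balls. As $\sigma$ is nonatomic, we can split $E$ into Borel pieces of measures $\int_Ew_x\,d\sigma$, indexed by those $x$ with $E\subset B_x$. The pieces with index $x$ together form a subset of $B_x$ of measure $\mu(\{x\})$. After moving each $x$ into its own cell, we see that $(X,d,\mu)$ is an $\epsilon$-discretization.

\smallskip
\textit{Step 3: concentration.}
Let $\mu(A)\ge1/2$ and $r>0$, and put $x=r\sqrt K$. We must show that $\PP(d(\xi,A)\ge r)\le e^{-x^2/2}$. This is trivial for $x\le1$, so assume $x>1$. Recall that $1-\Phi(x)\le\frac12e^{-x^2/2}$.

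Suppose first that $r\ge\epsilon/\theta$. The set $E=\{y\in S^n\mid d(y,A)\le\epsilon/2\}$ has $\sigma(E)\ge1/2$. If $d(\xi,A)\ge r$, then $d(U,E)\ge(1-\theta)r$. Since $(1-\theta)^2(n-1)\ge K$, the bound follows from \eqref{iso}.

Now suppose that $r<\epsilon/\theta$. Let $A^*$ be the set of values of $Q^*$ whose radial projections lie in $A$, and let $F$ be $\sqrt k$ times the Euclidean distance to $A^*$. If $\xi\in A$, then $F(Q^*)=0$. All values of $Q^*$ have norm at least $1-\epsilon$. So, for small $\epsilon_0$, the event $d(\xi,A)\ge r$ implies
\begin{equation}\label{far}
F(Q^*)\ge2(1-\epsilon)\sqrt k\sin(r/2)\ge(1-\theta)r\sqrt k\ge(1+8\theta)x.
\end{equation}
Lemma~\ref{dither}, applied conditionally on $U$, and \eqref{round} give
$$\omega:=\PP\big(|F(Q^*)-\bar F(U)|>2\theta x\big)\le2e^{-\theta^2x^2/\epsilon^2}+e^{-\theta^2k/3}\le3e^{-\theta^4x^2/(3\epsilon^2)},$$
where we used $k\ge x^2/r^2\ge\theta^2x^2/\epsilon^2$. Choose $\epsilon_0$, depending only on $\theta$, so that for all $x>1$ this implies
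$$\omega\le\tfrac12e^{-x^2/2}\qquad\mbox{and}\qquad\omega\le\tfrac12-\Phi(-\theta).$$
Then $\sigma\{\bar F\le2\theta x\}\ge1/2-\omega\ge\Phi(-\theta)$. By Lemma~\ref{dither}, $\bar F$ is Lipschitz with constant $\sqrt{k/p}=\sqrt{n-1}$. Applying \eqref{iso} with radius $(x+\theta)/\sqrt{n-1}$, we find
$$\sigma\{\bar F\ge(1+3\theta)x\}\le1-\Phi(x).$$
Together with \eqref{far}, this gives $\PP(d(\xi,A)\ge r)\le\omega+1-\Phi(x)\le e^{-x^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainBM}(2)]
Put $\theta=\eta/10$ and $K'=K/(1-\theta)^2$, so that $K'\le(1-\eta/4)(n-1)$. Theorem~\ref{main}(2), applied with $\eta/4$ and $K'$, gives an $\epsilon$-discretization $X$ with
$$\log|X|\le(1+\eta/4)(1-\theta)^{-2}\Lambda\le(1+\eta)\Lambda.$$
If $\epsilon_0\le\theta^2/4$, then $X$ satisfies $(100\epsilon/\eta)$-$\BM(K,n)$ by Lemma~\ref{CtoBM}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
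For (1), take $K=2(n-1)/\pi^2$ in Theorem~\ref{main}. Then $\Lambda=(1/\pi^2+o(1))n\log n$, and $\eta$ is arbitrary. For (2), use Theorem~\ref{mainBM}(1) and $\Lambda(n,\epsilon,n-1)\ge\frac12(n-1)\log n$.

For (3), take $\eta=1/4$ and $K=cn\log(1/\epsilon)/\log n$, so that $\Lambda=(1+c/2+o(1))n\log(1/\epsilon)$. By Theorem~\ref{main}, for large $n$ the value $c=1$ is attained with at most $\epsilon^{-2n}$ points, and the value $c=4$ is not.
\end{proof}

\end{document}
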